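# Minimax Regret of Inference-time Alignment with Rewards in Besov Spaces: Optimal Multi-Step Updates by Screening Rough Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time alignment selects responses with a reward model learned from costly feedback. For rewards in Besov spaces, Nishikawa and Suzuki showed that alternating between reward fitting and policy updates gives a better regret bound than fitting once. The optimal rate remained unknown. We determine it, up to logarithmic factors, under a weaker form of their assumption. Our algorithm learns which responses depend roughly on the prompt and spends its fine-scale queries there. Its regret exponent is strictly larger than the earlier one throughout the earlier parameter range, and no sequential algorithm has a larger exponent. We also determine the minimax rate of single-step algorithms, which proves a polynomial separation between the two kinds of algorithm.

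## 1. Introduction

Inference-time alignment improves a fixed language model by choosing among its responses with a reward model. Much of the theory, including the regret analysis of Huang et al. (2025), takes that model as given. Nishikawa & Suzuki (2026a) account for the cost of learning it. Their reward has Besov smoothness $s$ and integrability $p$ on a domain of dimension $d=d_X+d_Y$, where $d_X$ and $d_Y$ are the dimensions of prompts and responses. Its set of $\epsilon$-optimal responses lies between balls with radii of order $\epsilon^{\gamma/d}$ and $\epsilon^{\beta/d}$.

Their main result (Theorem 10) is that a multi-step algorithm with $n$ queries has regret $n^{-E_{\rm NS}}\operatorname{polylog}n$, where

$$E_{\rm NS}=\frac1{2+\gamma}\,\frac{2s}{2s+d}\,\frac{1+u'}{1-u},\qquad u=\frac{2\beta\varsigma}{2s+d}\,\frac\beta\gamma\,\frac{2z}{2+\gamma},\qquad u'=\frac{z\beta}{2+\gamma}.\tag{1}$$

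Here $z=(1+\frac{d}{s\min\{2,p\}})^{-1}$ and $0<\varsigma<s-d/p$. No lower bound accompanies (1), and the advantage over a single step is a comparison of two upper bounds. We therefore ask:

> *How small can the regret be after $n$ reward queries, and how much of the gain requires updating the policy?*

We make three contributions.

1. **The minimax rate.** We give a multi-step algorithm with regret $n^{-1/(2+\kappa)}\operatorname{polylog}n$, for an explicit $\kappa$, and a matching lower bound (Theorems 3 and 4).

2. **A strict improvement under weaker assumptions.** We prove $1/(2+\kappa)>E_{\rm NS}$ for every admissible parameter choice (Proposition 5). For example, take quadratic growth, $s=2$, $p=\infty$ and $d_X=2$. Then $E_{\rm NS}\le5/24$ for $d_Y=2$ and $E_{\rm NS}<1/60$ for $d_Y=18$. Our exponent is $1/3$ for every $d_Y$. We do not need a unique or interior maximizer, or smoothness of the optimal value.

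3. **A separation from single-step algorithms.** We find their minimax rate as well (Theorem 2). For $p<\infty$, multi-step updates give a polynomial gain even on the whole Besov ball, with no condition on the near-optimal sets.

### 1.1. Other Related Works

**Optimization without prompts.** Wang et al. (2018) obtain rates for Hölder functions under volume conditions on level sets, and separate active from passive queries. Singh (2021) shows that a Besov ball is as hard to optimize as the Hölder ball into which it embeds, so passive sampling is minimax optimal there. Our results show that this conclusion fails once prompts are present. We borrow hierarchical elimination under one-sided smoothness from Bubeck et al. (2011) and Munos (2011). Averaging rewards over response cells follows Krishnamurthy et al. (2020).

**Problems with contexts.** Slivkins (2014) and Akhavan et al. (2024) treat context smoothness at most one, uniformly over actions. Haußmann et al. (2026) and Hu & Simchi-Levi (2026) give minimax rates for reinforcement learning with continuous actions under other smoothness models. Nishikawa & Suzuki (2026b) prove minimax rates for hierarchical rewards with finitely many unrelated prompts. Our rate depends on a feature of the mixed Besov norm: the small set of rough responses is shared by all prompts.

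**Finding shared structure by random tests.** Our screening step adapts an idea of Heinrich (2023) for noiseless approximation in mixed-norm sequence spaces, which is to sample each row of an array and then concentrate on the large rows. Azizi et al. (2022) similarly discover a small set of optimal arms shared by many bandit tasks. Our lower bound uses the standard change of measure of Auer et al. (2002).

### 1.2. Notations

Let $d_X,d_Y\ge1$, $\Omega_X=[0,1]^{d_X}$, $\Omega_Y=[0,1]^{d_Y}$ and $\Omega=\Omega_X\times\Omega_Y$. We write $\lambda$ for Lebesgue measure, $B(y,\delta)$ for a Euclidean ball, and $\mathcal M(\delta,S)$ for the number of such balls needed to cover $S$. Minimum and maximum are $\wedge$ and $\vee$. Constants $c,C$, and those hidden in $\lesssim$, $\simeq$ and $\operatorname{polylog}$, depend only on the fixed parameters of Section 2.

## 2. Problem Setting

### 2.1. Inference-time Alignment

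In each of $n$ rounds a fresh prompt $x\sim P_X$ arrives. The learner chooses $y\in\Omega_Y$ and observes $r^\circ(x,y)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The unknown density of $P_X$ lies between two known positive constants. Finally the learner outputs a policy $\widehat\pi$. Define

$$r^*(x)=\max_yr^\circ(x,y),\qquad \operatorname{gap}(x,y)=r^*(x)-r^\circ(x,y),\qquad \overline S_\epsilon=\{(x,y):\operatorname{gap}(x,y)\le\epsilon\}.$$

The regret is $\mathcal R(\widehat\pi)=\mathbb E_{x\sim P_X}\mathbb E_{y\sim\widehat\pi(\cdot|x)}\operatorname{gap}(x,y)$.

An algorithm is *single-step* if all queried responses are drawn from a known reference policy with $0<\pi_{\min}\le\pi_{\rm ref}(y\mid x)\le\pi_{\max}$. Its estimator and output policy are unrestricted.

### 2.2. Besov Spaces with Anisotropic Integrability

We use the space of Nishikawa & Suzuki (2026a). Fix $p,q\in[1,\infty]$ and $s>d_Y/p$, and put $s_0=s-d_Y/p$ and $\nu=\lfloor s\rfloor+1$. Let $\Delta^\nu_\zeta f$ be the $\nu$-th difference with step $\zeta$, set to zero where it would leave $\Omega$. Define

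$$\|f\|_{(\infty,p)}=\Big\|\sup_x|f(x,\cdot)|\Big\|_{L^p(\Omega_Y)},\qquad w(f,\delta)=\sup_{\|\zeta\|\le\delta}\|\Delta_\zeta^\nu f\|_{(\infty,p)},$$

$$\|f\|_{B}=\|f\|_{(\infty,p)}+\big\|\delta^{-s}w(f,\delta)\big\|_{L^q((0,\infty),\,\mathrm d\delta/\delta)}.$$

### 2.3. The Reward Class

Fix $b>0$ and $0\le a\le b\wedge s_0^{-1}$. Informally, $\epsilon^b$ and $\epsilon^a$ are the inner and outer radii of the $\epsilon$-optimal set. Put

$$\eta_0=\frac{1+ad_Y/p}{s},\qquad \eta_1=\frac1{s_0}\wedge\frac{1+bd_Y/p}{s}.$$

Then $a\le\eta_0\le\eta_1$ and

$$s\eta_1-(\eta_1\wedge b)d_Y/p=1.\tag{2}$$

**Assumption 1.** *The reward belongs to the class $\mathcal F$ defined by the following conditions.*

- **(B1)** *$r^\circ$ is continuous and $\|r^\circ\|_B\le1$.*
- **(B2)** *Each $x$ has a maximizer $y^*(x)$ with $\operatorname{gap}(x,y)\le C_1\|y-y^*(x)\|^{1/b}$ for all $y$.*
- **(B3)** *For each $\epsilon\in(0,1]$, we have $\mathcal M(\delta,\overline S_\epsilon)\le C_2\,\epsilon^{ad_Y}\delta^{-d}$ at the single radius $\delta=\epsilon^{\eta_0}$.*

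**Remark.** Besides (B1), the earlier theorem assumes the following for small $\epsilon$ and $\delta$:

- (A1) $B(y^*(x),c\epsilon^{\gamma/d})\subseteq\{y:\operatorname{gap}(x,y)\le\epsilon\}\subseteq B(y^*(x),C\epsilon^{\beta/d})$.
- (A2) $\mathcal M(\delta,\overline S_\epsilon)\lesssim1+\delta^{-d}\lambda(\overline S_\epsilon)$.
- (A3) $r^*$ lies in the ordinary Besov space $B^s_{p,q}(\Omega_X)$.
- (A4) $y^*(x)$ stays away from the boundary.

Its parameter range is

$$s>\frac dp,\qquad 1+\frac d{s(2\wedge p)}\le\beta\le\gamma\le\frac d{s-d/p}.\tag{3}$$

Conditions (A1) and (A2) imply (B2) and (B3) with

$$b=\gamma/d,\qquad a=(\beta/d)\wedge s_0^{-1}.\tag{4}$$

Indeed, the inner ball and boundedness give (B2). The outer ball gives $\lambda(\overline S_\epsilon)\lesssim\epsilon^{ad_Y}$, and $1\le\delta^{-d_X}\le\epsilon^{ad_Y}\delta^{-d}$ at our radius.

Some weakening of (A2) is necessary. The set $\overline S_\epsilon$ projects onto $\Omega_X$, so $\mathcal M(\delta,\overline S_\epsilon)\gtrsim\delta^{-d_X}$. Letting $\epsilon\to0$ shows that (A1) and (A2), read literally, are incompatible. The implication above still holds if (A2) is repaired by replacing $1$ with $\delta^{-d_X}$. In particular, (B2) and (B3) follow from (A1) whenever $y^*$ is Lipschitz. For $a=0$, (B3) imposes no restriction.

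For lower bounds we take $C_1,C_2$ sufficiently large. We call the parameters *regular* if $as_0<1$ or $q=\infty$.

## 3. Single-step Algorithm and its Analysis

### 3.1. Algorithm

Let $\mathcal Q_j$ and $\mathcal J_j$ be the partitions of $\Omega_X$ and $\Omega_Y$ into dyadic cells of side $2^{-j}$. Let $\Pi_j$ be the $L^2(P_X\otimes\lambda)$ projection onto functions that are polynomials of coordinate degree less than $\nu$ on each dyadic cube of side $2^{-j}$ in $\Omega$. The *detail* at level $j$ is $W_j=(\Pi_{j+1}-\Pi_j)r^\circ$.

Let $A_i$ average a function in $y$ over each cell of $\mathcal J_i$. We write $f(x,I)$ for the mean of $f(x,\cdot)$ over a cell $I$.

Given $i$, a level-$j$ *box* is $Q\times J$ with $Q\in\mathcal Q_j$ and $J\in\mathcal J_{i\wedge j}$. Its *column* is $\Omega_X\times J$. To *probe* a box at accuracy $\tau$, we take $\lceil C\Lambda\tau^{-2}\rceil$ prompts that fall in $Q$ and query them with responses uniform on $J$. Least squares then gives estimates of $A_i\Pi_jr^\circ$ and $A_iW_j$ on the box (Lemma 7). Throughout, $\Lambda=C\log(n/\upsilon)$ with $C$ large, where $\upsilon\in(0,1/2)$ is the failure probability.

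Define

$$\kappa_1=d_X\eta_1+d_Y(\eta_1\wedge b).$$

The single-step algorithm sets $\epsilon=(C\Lambda/n)^{1/(2+\kappa_1)}$, $i=\lceil b\log_2\epsilon^{-1}\rceil$ and $j=\lceil\eta_1\log_2\epsilon^{-1}\rceil$. It retains each sample with probability $\pi_{\min}/\pi_{\rm ref}(y\mid x)$, which makes the responses uniform. It uses these samples to probe every level-$j$ box at accuracy $\epsilon$. Given $x$, it responds uniformly in the cell of $\mathcal J_i$ with the largest estimate of $A_i\Pi_jr^\circ$.

### 3.2. Theoretical Analysis

**Theorem 2.** *For $r^\circ\in\mathcal F$, this algorithm has $\mathcal R(\widehat\pi)\lesssim(\Lambda/n)^{1/(2+\kappa_1)}$ with probability at least $1-\upsilon$. For regular parameters, every single-step algorithm satisfies $\sup_{\mathcal F}\mathbb E\,\mathcal R(\widehat\pi)\gtrsim n^{-1/(2+\kappa_1)}$.*

The proof is in Appendices B.1 and C. The exponent does not involve $a$, so a single-step learner gains nothing from (B3). This proves, for $\mathcal F$, a minimax form of the expectation expressed in Appendix F of Nishikawa & Suzuki (2026a).

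## 4. Multi-step Algorithm for Optimal Regret

For $\eta\in[\eta_0,\eta_1]$, define

$$\mathsf H=d_X\eta,\qquad \mathsf M=d_Y\big((\eta\wedge b)-a\big),\qquad \mathsf K=p(1-s\eta)+d_Y(\eta\wedge b).$$

If $p=\infty$, the interval is the point $1/s$ and we set $\mathsf K=\mathsf M$. Otherwise $\mathsf K=\mathsf M-sp(\eta-\eta_0)$, and $\mathsf K$ decreases from $\mathsf M(\eta_0)$ to $0$. Thus $0\le\mathsf K\le\mathsf M$ in all cases. Our exponent is

$$\boxed{\ \kappa=\max_{\eta_0\le\eta\le\eta_1}\ \max\big\{\mathsf H+\mathsf K,\ \ \mathsf M+(\mathsf H\wedge\mathsf K)\big\}.\ }\tag{5}$$

It has the following closed forms (Appendix D).

| Case | Multi-step $\kappa$ | Single-step $\kappa_1$ |
|---|---|---|
| $a=b$ | $\frac{d_X}s\left(1+\frac{bd_Y}p\right)$ | $\kappa+bd_Y$ |
| $p=\infty$ | $\frac{d_X}s+d_Y\left((b\wedge\frac1s)-a\right)$ | $\kappa+ad_Y$ |
| Whole Besov ball | $\frac d{s-(d_Y-d_X)_+/p}\vee\frac{d_X\vee d_Y}{s_0}$ | $\frac d{s_0}$ |

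### 4.1. Algorithm

Let $\epsilon=4^{-T}$, where $T\ge0$ is the largest integer with $C\Lambda^C\epsilon^{-2-\kappa}\le n$. If there is none, take $T=0$. Step $\ell$ uses

$$t=t_\ell=4^{-\ell},\quad \tau=t/\Lambda,\quad i=i_\ell=\lceil2b\ell\rceil,\quad j_0=\lceil2\eta_0\ell\rceil,\quad j_1=\lceil2\eta_1\ell\rceil.$$

With the constants $C_0$ and $C_4$ from Lemmas 6 and 9, set

$$M_j=C_4\Lambda\frac t\epsilon\,t^{ad_Y}2^{(i\wedge j)d_Y},\qquad K_j=\Big(\frac{C_0}\tau\Big)^p2^{-jsp+(i\wedge j)d_Y},\qquad \theta_j=1\wedge\frac{\Lambda K_jt}{2^{jd_X}\epsilon}.$$

The last two are used only for $j_0\le j<j_1$, a range that is empty when $p=\infty$. Every probe uses fresh samples and has accuracy $\tau$. Ties are broken in a fixed order.

**Algorithm 1 (Elimination with screening).** Initially every prompt is active, its only surviving cell is $\Omega_Y$, and $\widehat I(x)=\Omega_Y$. For $\ell=1,\dots,T$:

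1. **Split.** The *candidates* of an active prompt are the cells of $\mathcal J_i$ inside its surviving cells.
2. **List.** For each $j_0\le j\le j_1$ and $Q\in\mathcal Q_j$, list at most $M_j$ level-$j$ boxes above $Q$. An active $x$ is *covered* if, for each candidate $I$ and each such $j$, a listed level-$j$ box contains $\{x\}\times I$. Choose the lists to maximize the volume of covered prompts. Permanently deactivate the other prompts, keeping their $\widehat I(x)$.
3. **Screen.** For $j_0\le j<j_1$, independently for each $Q\in\mathcal Q_j$, probe a uniformly random fraction $\theta_j$ of its list, rounded up. *Flag* a level-$j$ column if the estimate of $A_iW_j$ on one of its probed boxes has supremum norm above $2\tau$. Stop if more than $K_j$ columns are flagged.
4. **Fit.** Probe all listed level-$j_0$ boxes and all listed boxes in flagged columns. Let $\widehat r$ be the estimate of $A_i\Pi_{j_0}r^\circ$ plus the estimates of $A_iW_j$ in the flagged columns.
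5. **Eliminate.** For covered $x$, let $\widehat I(x)$ maximize $\widehat r(x,I)$ over the candidates. Those within $5C_3t$ of this maximum survive, where $C_3$ is given in Lemma 8.

Return $\widehat\pi(\cdot\mid x)=\mathrm{Unif}(\widehat I(x))$.

The algorithm never chooses its prompts. Every prompt drawn is charged as a query, whether or not a probe uses it.

### 4.2. Theoretical Guarantee

**Theorem 3.** *For every $r^\circ\in\mathcal F$, Algorithm 1 uses at most $n$ queries and $O(\log n)$ policy updates. With probability at least $1-\upsilon$,*

$$\mathcal R(\widehat\pi)\lesssim n^{-\frac1{2+\kappa}}\operatorname{polylog}(n/\upsilon).$$

**Theorem 4.** *(i) For regular parameters, every sequential algorithm satisfies*

$$\sup_{r^\circ\in\mathcal F}\mathbb E\,\mathcal R(\widehat\pi)\gtrsim n^{-\frac1{2+\kappa}}.$$

*(ii) Suppose $a=b$, and $1/a$ either exceeds $s$ or is an even integer. Then this bound holds over the rewards in $\mathcal F$ that also satisfy (A1), (A3) and (A4) with $\beta=\gamma=ad$.*

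**Proposition 5.** *(i) Under (3) and (4),*

$$E_{\rm NS}\le\frac1{2+d/s+\gamma-\beta}<\frac1{2+\kappa}.$$

*(ii) We always have $\kappa\le\kappa_1-ad_Y$. Moreover, $\kappa<\kappa_1$ unless $a=0$ and $p=\infty$.*

Theorem 3 measures regret over all prompts, whereas the earlier bound excludes those near the boundary.

**Proof sketch.** At accuracy $\epsilon$ and resolution $\epsilon^\eta$, view the details as a table. It has $H=\epsilon^{-\mathsf H}$ rows, one for each prompt cell. After elimination, an average row has $M=\epsilon^{-\mathsf M}$ relevant entries. The Besov norm allows entries larger than $\epsilon$ in only $K=\epsilon^{-\mathsf K}$ columns. Reading one entry costs about $\epsilon^{-2}$ queries.

Screening reads a fraction $1\wedge(K/H)$ of the relevant entries, which is $M(H\wedge K)$ in total. A column that escapes it is large in few rows, so ignoring it costs little on average. Reading the flagged columns takes $HK$ further entries. These are the two terms of (5), and each has a matching hard instance.

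Missed columns can corrupt the candidates of some prompts. The maximization in the listing step limits the damage: such prompts can displace at most their own volume of other prompts. Full proofs are in Appendices B–D.

## 5. Conclusion

We determined the minimax regret exponents of single-step and multi-step alignment for a class of Besov rewards. Policy updates help by discarding poor responses and by revealing which responses need fine resolution in the prompt. The second benefit remains when the near-optimal sets are large.

**Limitation and future work.** Our reward models are sparse piecewise polynomials, and we do not show that least squares over neural networks attains the same rate. The algorithm knows the class parameters, and we have not optimized its logarithmic factors or computation. Optimality is over $\mathcal F$. Outside the cases of Theorem 4(ii), the subclass satisfying (A1) may admit a faster rate.

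## A. Approximation and Estimation on Boxes

**Lemma 6.** *Assume (B1). For $J\in\mathcal J_{i\wedge j}$, put $g_j(J)=\sup_{\Omega_X\times J}|A_iW_j|$. Then*

$$\|(g_j(J))_J\|_{\ell^p}\le C_0\,2^{-js+(i\wedge j)d_Y/p},\qquad \|A_i(r^\circ-\Pi_jr^\circ)\|_\infty\lesssim2^{-js+(i\wedge j)d_Y/p}.$$

*Moreover, $\|r^\circ\|_\infty\lesssim1$.*

*Proof.* We use Whitney's inequality with the averaged modulus of smoothness (DeVore & Popov, 1988). For a cube $D$ of side $h$ and $f\in L^1(D)$, some polynomial $P$ of coordinate degree less than $\nu$ satisfies

$$\int_D|f-P|\lesssim h^{-d}\int_{\|\zeta\|_\infty\le h}\int_{D\cap(D-\nu\zeta)}|\Delta^\nu_\zeta f|\ \mathrm d\zeta.$$

Take $h=2^{-j}$ and $D=Q\times J$ with $Q\in\mathcal Q_j$ and $J\in\mathcal J_j$. On $D$, the operator $\Pi_{j+1}-\Pi_j$ annihilates $P$. It is bounded from normalized $L^1(D)$ to $L^\infty(D)$, by the density bounds and equivalence of norms on polynomials. Hence

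$$\sup_D|W_j|\lesssim h^{-d}\int_{\|\zeta\|_\infty\le h}\frac1{\lambda(J)}\int_J\sup_x|\Delta_\zeta^\nu r^\circ(x,y)|\,\mathrm dy\,\mathrm d\zeta.$$

The right side does not depend on $Q$. Define $\Gamma_j(y)=\sup_{\Omega_X\times J}|W_j|$ for $y\in J\in\mathcal J_j$. Jensen's inequality gives

$$\|\Gamma_j\|_{L^p}\lesssim w(r^\circ,\sqrt d\,h)\lesssim h^s,$$

where the last step uses (B1) and monotonicity of $w$. For $J\in\mathcal J_{i\wedge j}$, the number $g_j(J)$ is at most the mean of $\Gamma_j$ over $J$. A second use of Jensen's inequality proves the first bound.

By continuity, $\Pi_jr^\circ\to r^\circ$ uniformly. The first bound shrinks by a factor of at least $2^{s_0}$ at each level, so summing it proves the second. Finally, $\|\Pi_0r^\circ\|_\infty\lesssim\|r^\circ\|_{L^1}\le1$ and $\|W_j\|_\infty\lesssim2^{-js_0}$, which prove boundedness. ∎

Let $I_i^*(x)\in\mathcal J_i$ contain $y^*(x)$. For $t\le1$, $i=\lceil b\log_2t^{-1}\rceil$ and $j=\lceil\eta_1\log_2t^{-1}\rceil$, Lemma 6, (2) and (B2) give

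$$\|A_i(r^\circ-\Pi_jr^\circ)\|_\infty\lesssim t,\qquad \operatorname{gap}(x,I_i^*(x))\lesssim t.\tag{6}$$

**Lemma 7.** *A probe at accuracy $\tau\le1$ estimates both $A_i\Pi_jr^\circ$ and $A_iW_j$ within $\tau$, uniformly on its box, with probability at least $1-e^{-\Lambda}$.*

*Proof.* Let $j'\in\{j,j+1\}$. If $j<i$, the box is a dyadic cube. On it, $\Pi_{j'}r^\circ$ is the projection of $r^\circ$, under the sampling law, onto a piecewise polynomial space of bounded dimension. We estimate this projection and apply $A_i$, which does not increase supremum norms.

If $j\ge i$, write $\Pi_{j'}=\Pi_{j'}^X\otimes\Pi_{j'}^Y$. Then $A_i\Pi_{j'}=\Pi^X_{j'}\otimes A_i$. On the box, this is the projection onto piecewise polynomials in $x$ alone, again of bounded dimension.

In either case, use rescaled monomials on each piece as a basis. They are bounded by one, and their Gram matrix has least eigenvalue at least $c$. Hoeffding's inequality for sub-Gaussian variables shows that, with the stated probability, all empirical Gram entries and correlations with the observed reward are within $c'\tau$ of their means. We can make $c'$ arbitrarily small by enlarging the constant in the sample size. The least-squares fits are then within $\tau/2$ of their targets. Their difference estimates $A_iW_j$. ∎

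## B. Proofs of the Upper Bounds

### B.1. Proof of the Upper Bound in Theorem 2

We may assume $\epsilon\le1$. A sample is retained in a given box with probability $\gtrsim2^{-jd_X-(i\wedge j)d_Y}\simeq\epsilon^{\kappa_1}$. By Chernoff's inequality, Lemma 7 and a union bound, every box receives enough samples and every probe succeeds, with probability at least $1-\upsilon$. By (6), the estimate is uniformly within $C\epsilon$ of $A_ir^\circ$, and some cell has gap at most $C\epsilon$. The selected cell therefore has gap $\lesssim\epsilon$. ∎

### B.2. Proof of Theorem 3

If $T=0$, the claim follows from boundedness. Otherwise $4^T\le n$, so we may assume $\Lambda\ge j_1+1$ at every step.

**Counting queries.** Let $N=\lceil C\Lambda\tau^{-2}\rceil$. To perform at most $U\ge1$ probes above each cell of $\mathcal Q_j$, draw $\lceil C2^{jd_X}UN\rceil$ prompts. Assign the prompts in each cell to its probes in order of arrival. By Chernoff's inequality, a given cell has too few prompts with probability at most $e^{-\Lambda}$. The algorithm stops in that case.

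For $j_0\le j<j_1$, set $\eta=j/(2\ell)\in[\eta_0,\eta_1]$. Then

$$2^{jd_X}=t^{-\mathsf H},\qquad M_j\simeq\Lambda(t/\epsilon)t^{-\mathsf M},\qquad K_j\simeq\Lambda^pt^{-\mathsf K}.$$

Up to constants and powers of $\Lambda$, the three kinds of batch obey these bounds.

| Batch | $U$ | Bound on $2^{jd_X}U$ |
|---|---|---|
| Base level | $1+M_{j_0}$ | $(t/\epsilon)\,t^{-\mathsf H(\eta_0)-\mathsf M(\eta_0)}$ |
| Screening | $1+\theta_jM_j$ | $(t/\epsilon)^2\,t^{-\mathsf M-(\mathsf H\wedge\mathsf K)}+t^{-\mathsf H}$ |
| Flagged columns | $1+K_j$ | $t^{-\mathsf H-\mathsf K}$ |

Since $\mathsf M(\eta_0)=\mathsf K(\eta_0)$, each is $\lesssim(t/\epsilon)^2t^{-\kappa}$. Multiplying by $N$ and summing over levels and steps gives at most $C\Lambda^C\epsilon^{-2-\kappa}\le n$ queries.

**The good event.** Call a listed level-$j$ box *heavy* if $\sup|A_iW_j|>3\tau$ on it. Condition on the lists. The boxes in a column lie above different prompt cells, so they are screened independently, each with probability at least $\theta_j$. If a column has more than $\Lambda/\theta_j$ heavy boxes, all are missed with probability at most $e^{-\Lambda}$.

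There are at most $n^C$ cells, columns and probes in total. Thus, with probability at least $1-\upsilon$, every batch has enough prompts, every probe succeeds, and every such column has a heavy box screened. We work on this event.

**Lemma 8.** *The algorithm does not stop early. At each step there is a function $e_\ell\ge0$ with $\int e_\ell\,\mathrm d\lambda\le\epsilon$ such that, for every covered $x$ and candidate $I$,*

$$|\widehat r(x,I)-r^\circ(x,I)|\le C_3t_\ell+e_\ell(x).$$

*The constant $C_3\ge1$ does not depend on $C_4$. It can be chosen so that $\operatorname{gap}(x,I^*_{i_\ell}(x))\le C_3t_\ell$ for all $x$ and $\ell\ge0$.*

*Proof.* Lemma 6 gives $\sum_J(g_j(J)/\tau)^p\le K_j$. A flagged column has $g_j(J)>\tau$, so at most $K_j$ are flagged.

Screening a heavy box flags its column. An unflagged column therefore has at most $\Lambda/\theta_j$ heavy boxes, and none if $\theta_j=1$. Define

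$$e_\ell(x)=\sum_{j_0\le j<j_1}\ \sum_{\substack{Q\times J\text{ heavy at level }j\\ \text{column unflagged}}}g_j(J)\,\mathbb 1_Q(x).$$

Since $p\ge1$, we have $\sum_{J:\,g_j(J)>\tau}g_j(J)\le\tau K_j$. A level with $\theta_j<1$ thus contributes at most

$$2^{-jd_X}\,\frac\Lambda{\theta_j}\,\tau K_j=\frac\epsilon\Lambda$$

to the integral of $e_\ell$. Summing over levels gives $\int e_\ell\,\mathrm d\lambda\le\epsilon$.

Now expand $A_i\Pi_{j_1}r^\circ=A_i\Pi_{j_0}r^\circ+\sum_{j_0\le j<j_1}A_iW_j$. Because $x$ is covered, all boxes containing $\{x\}\times I$ at these levels are listed. Each estimated term has error at most $\tau$. Each omitted term is at most $3\tau$ in absolute value or is counted in $e_\ell(x)$. The total error is at most $3\Lambda\tau+e_\ell(x)=3t+e_\ell(x)$. Both remaining claims follow from (6). ∎

Put $\mathcal G_0=\Omega_X$, and let $\mathcal G_\ell$ consist of those $x\in\mathcal G_{\ell-1}$ that are covered at step $\ell$ and have $e_\ell(x)\le t_\ell$.

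**Lemma 9.** *(i) For $x\in\mathcal G_\ell$, the cell $I^*_{i_\ell}(x)$ survives step $\ell$, and every survivor has gap at most $10C_3t_\ell$.*

*(ii) If $C_4$ is large enough, then $\lambda(\Omega_X\setminus\mathcal G_\ell)\le4\epsilon/t_\ell$.*

*Proof.* Both claims hold at $\ell=0$. We argue by induction.

(i) The cell $I_i^*(x)$ is a candidate, and every candidate has estimation error at most $2C_3t$. The largest estimate is at most $r^*(x)+2C_3t$. The estimate for $I_i^*(x)$ is at least $r^*(x)-3C_3t$, so this cell survives. Every survivor has estimate at least $r^*(x)-8C_3t$, and hence gap at most $10C_3t$.

(ii) Call a box *needed* if it contains $\{x\}\times I$ for some $x\in\mathcal G_{\ell-1}$ and candidate $I$ of $x$. We count the needed boxes at a level $j\ge j_0$.

Put $t'=80C_3t$. At most $Ct^{ad_Y}2^{jd}$ dyadic cubes of side $2^{-j}$ meet $\overline S_{t'}$. For $t'\le1$ this follows from (B3), since $2^{-j}\le(t')^{\eta_0}$. For $t'>1$ it is trivial.

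Let $i'=i_{\ell-1}\wedge j$. For a needed box $Q\times J$, let $J'\in\mathcal J_{i'}$ contain $J$. The corresponding candidate lies in a previous survivor $I'$ with $\operatorname{gap}(x,I')\le t'/2$. By Markov's inequality, $\operatorname{gap}(x,\cdot)\le t'$ on at least half of $I'$. It follows that at least half of the $2^{(j-i')d_Y}$ cubes of side $2^{-j}$ in $Q\times J'$ meet $\overline S_{t'}$. Indeed, $J'=I'$ if $j>i_{\ell-1}$, and otherwise there is one cube, which contains $\{x\}\times I'$.

There are therefore at most $Ct^{ad_Y}2^{jd_X+i'd_Y}$ such pairs $(Q,J')$. Each contains $2^{((i\wedge j)-i')d_Y}$ boxes. For a suitable $C_4$, the number of needed boxes is at most

$$C_4\,t^{ad_Y}2^{jd_X+(i\wedge j)d_Y}.$$

The prompt cells with more than $M_j$ needed boxes consequently have total volume at most $\epsilon/(\Lambda t)$. Listing the needed boxes above all other cells, at every level, is feasible. These lists cover $\mathcal G_{\ell-1}$ except for volume $\epsilon/t$.

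Write $v_\ell=\lambda(\Omega_X\setminus\mathcal G_\ell)$. The maximizing lists leave at most $v_{\ell-1}+\epsilon/t$ of $\Omega_X$ uncovered. Also $\lambda\{e_\ell>t\}\le\epsilon/t$. Since $v_{\ell-1}\le\epsilon/t$ by induction,

$$v_\ell\le2v_{\ell-1}+2\epsilon/t\le4\epsilon/t.\qquad∎$$

**Bounding the regret.** Let $D_\ell(x)$ be the gap of $\widehat I(x)$ after step $\ell$. If $x$ is not covered at step $\ell$, then $D_\ell(x)=D_{\ell-1}(x)$. If it is covered, its previous selected cell is a union of candidates, and one of them has gap at most $D_{\ell-1}(x)$. In both cases Lemma 8 gives

$$D_\ell(x)\le D_{\ell-1}(x)+2C_3t_\ell+2e_\ell(x).$$

Let $\ell(x)\le T$ be the last index with $x\in\mathcal G_{\ell(x)}$. Lemma 9(i) and a geometric sum yield $D_T(x)\lesssim t_{\ell(x)}+\sum_\ell e_\ell(x)$. Since $P_X$ has bounded density, Lemma 9(ii) gives

$$\mathcal R(\widehat\pi)\lesssim t_T+\sum_{\ell<T}t_\ell v_{\ell+1}+T\epsilon\lesssim(T+1)\epsilon.$$

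The choice of $T$ completes the proof. ∎

## C. Proofs of the Lower Bounds

### C.1. Hard Rewards

Fix $\eta\in[\eta_0,\eta_1]$ and a small $\epsilon$. Put $h=\epsilon^\eta$, $v=\frac12\epsilon^{\eta\wedge b}$ and $R=\epsilon^a$, and let $y_0$ be the center of $\Omega_Y$. Choose smooth functions $\chi_0,\chi_1:\mathbb R^{d_Y}\to[0,1]$ as follows:

- $\chi_0(z)=1$ for $\|z\|\le1/2$, with support in $\|z\|<1$.
- $\chi_1(z)=1$ for $1\le\|z\|\le2$, with support in $1/2\le\|z\|\le3$.

For $a>0$, set $\alpha=1/a$ and

$$f(y)=-\|y-y_0\|^\alpha+\chi_1\Big(\frac{y-y_0}R\Big)\big(\|y-y_0\|^\alpha-\epsilon\big),\qquad \phi(z)=\chi_0(z)(1-\|z\|^\alpha).$$

Then $-f(y)\simeq\|y-y_0\|^\alpha$, and $f=-\epsilon$ on the annulus $R\le\|y-y_0\|\le2R$. Also $1-\phi(z)\simeq\|z\|^\alpha$ on the unit ball. The annulus contains at least $2\vee c\epsilon^{-\mathsf M}$ disjoint open balls of radius $v$, which we call *slots*. For $a=0$, take $f=0$ and $\phi=\chi_0$, and place that many slots anywhere in $\Omega_Y$.

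Choose $L\ge2$ slots, with centers $y_1,\dots,y_L$. Partition $\Omega_X$ into $G$ congruent cubes of side at least $h$. For each cube $Q$, let $\psi_Q$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$ and support inside $Q$. Let it equal one on the concentric cube of half the side, called the *core*. For $\omega\in\{1,\dots,L\}^G$, define

$$r_\omega=c_0(f+2\epsilon F_\omega),\qquad F_\omega(x,y)=\sum_Q\psi_Q(x)\,\phi\Big(\frac{y-y_{\omega_Q}}v\Big).$$

**Lemma 10.** *Suppose the parameters are regular and $G\wedge L\lesssim\epsilon^{-\mathsf K}$. For a small constant $c_0$, every $r_\omega$ belongs to $\mathcal F$.*

*Proof.* Let $Z\le G\wedge L$ be the number of slots that $\omega$ uses.

**Condition (B1).** By regularity, we can choose $s_1\in[s,\nu)$ with $s_1\le\alpha+d_Y/p$, and with $s_1>s$ if $q<\infty$. For $a=0$, omit the constraint involving $\alpha$. For $0\le m\le\nu$ and $\delta\le1$,

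$$\sup_{\|\zeta\|\le\delta}\|\Delta_\zeta^m\phi\|_{L^p(\mathbb R^{d_Y})}\lesssim\delta^{s_1-\nu+m}.\tag{7}$$

This is immediate for $m=0$ and for the smooth part of $\phi$. The $m$-th difference of $\chi_0(z)\|z\|^\alpha$ is $O(\delta^\alpha)$ on $\|z\|\le2m\delta$, and $O(\delta^m\|z\|^{\alpha-m})$ on the rest of a bounded set. Integration bounds its norm by $C\delta^\theta$ for any $\theta<m$ with $\theta\le\alpha+d_Y/p$. This proves (7).

Group the terms of $F_\omega$ by slot, as $\sum_k\Psi_k(x)\phi((y-y_k)/v)$. Derivatives of $\Psi_k$ of order $m$ are $O(h^{-m})$. For $\delta\le h/2\le v$, the differences of the $Z$ nonzero terms have supports with bounded overlap in $y$. The Leibniz rule for differences and (7) give

$$w(F_\omega,\delta)\lesssim(Zv^{d_Y})^{1/p}\sum_{m=0}^\nu(\delta/h)^{\nu-m}(\delta/h)^{s_1-\nu+m}\lesssim(Zv^{d_Y})^{1/p}(\delta/h)^{s_1}.$$

For larger $\delta$, use $w(F_\omega,\delta)\le2^\nu\|F_\omega\|_{(\infty,p)}\lesssim(Zv^{d_Y})^{1/p}$. Hence

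$$\|\epsilon F_\omega\|_B\lesssim\epsilon h^{-s}(Zv^{d_Y})^{1/p}\lesssim1,$$

by the definition of $\mathsf K$, or by $\eta=1/s$ if $p=\infty$.

The argument for (7) also shows that $\|y-y_0\|^\alpha$ has finite norm. The rest of $f$ is $\epsilon$ times a fixed smooth bump dilated by $R$, so its norm is $\lesssim\epsilon R^{-s_0}\le1$. Thus (B1) holds for small $c_0$.

If $a=0$, the gap at $x\in Q$ vanishes on $B(y_{\omega_Q},v/2)$ and is $O(\epsilon)$ elsewhere. This gives (B2), and (B3) is trivial. Assume now that $a>0$. Fix $x\in Q$ and write $k=\omega_Q$, so that $r^*(x)=c_0\epsilon(2\psi_Q(x)-1)_+$.

**Condition (B2).** Recall that $\alpha\ge1/b$ and $\epsilon\lesssim v^{1/b}$. If $\psi_Q(x)\le1/2$, then $y_0$ is a maximizer and the gap is at most $-c_0f(y)\lesssim\|y-y_0\|^{1/b}$.

Otherwise $y_k$ is a maximizer. Inside its slot, the gap is $\lesssim\epsilon(\|y-y_k\|/v)^\alpha\lesssim\|y-y_k\|^{1/b}$. Outside it, we have $\|y-y_k\|\ge v$ and $\|y_k-y_0\|\le2R$. The gap there is $\lesssim\epsilon+\|y-y_k\|^\alpha\lesssim\|y-y_k\|^{1/b}$.

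**Condition (B3).** Outside slot $k$, the gap is $\gtrsim\|y-y_0\|^\alpha$. Inside it, for every value of $\psi_Q(x)$,

$$\operatorname{gap}(x,y)\ge c_0\epsilon\big(1-\phi((y-y_k)/v)\big)\gtrsim\epsilon(\|y-y_k\|/v)^\alpha.$$

Fix $t\le1$ and $\delta=t^{\eta_0}\le t^a$. If $t\ge\epsilon$, then $\overline S_t\subseteq\Omega_X\times B(y_0,Ct^a)$, which suffices. If $t<\epsilon$, we must add $Z$ response balls of radius $Cv(t/\epsilon)^a$. Hence

$$\mathcal M(\delta,\overline S_t)\lesssim\delta^{-d_X}\Big[Z+\big(1+Z(v/R)^{d_Y}\big)(t^a/\delta)^{d_Y}\Big].$$

Disjointness of the slots gives $Z(v/R)^{d_Y}\lesssim1$. Moreover, $\mathsf K(\eta)\le\mathsf K(\eta_0)\le d_Y(\eta_0-a)$, so $Z\lesssim t^{-d_Y(\eta_0-a)}=(t^a/\delta)^{d_Y}$. This proves (B3). ∎

### C.2. Proof of Theorem 4(i) and the Lower Bound in Theorem 2

Fix $Q$ and all coordinates of $\omega$ except $\omega_Q$. After training, draw a test prompt from $P_X$ conditioned on the core of $Q$, and a response $Y$ from $\widehat\pi$. Let $\mathbb P_k$ be the law of this experiment when $\omega_Q=k$. Let $\mathbb P_0$ be its law when the term for $Q$ is removed from $F_\omega$.

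Let $n_Q$ be the expected number of queries, under $\mathbb P_0$, with prompt in $Q$ and response in one of the $L$ slots. The slots are disjoint, so the chain rule for divergence gives $\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le2c_0^2\epsilon^2n_Q/\sigma^2$. By the inequalities of Pinsker and Jensen,

$$\frac1L\sum_k\mathbb P_k(Y\in\text{slot }k)\le\frac1L+C\sqrt{\frac{\epsilon^2n_Q}L}\le\frac34\qquad\text{if }n_Q\le cL\epsilon^{-2}.\tag{8}$$

On the core, every response outside the correct slot has gap at least $c_0\epsilon$. The cores have total $P_X$-mass $\gtrsim1$. If the condition in (8) always holds, averaging over uniform $\omega$ therefore gives expected regret $\gtrsim\epsilon$.

**Sequential algorithms.** Since prompts are i.i.d., $n_Q\lesssim n/G$. Take $\eta$ attaining (5). Lemma 10 permits each of the choices

$$(G,L)\simeq(\epsilon^{-\mathsf H},\epsilon^{-\mathsf K}),\qquad (G,L)\simeq(\epsilon^{-(\mathsf H\wedge\mathsf K)},\epsilon^{-\mathsf M}).$$

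One of them has $GL\simeq\epsilon^{-\kappa}$. Then (8) holds for $\epsilon=c'n^{-1/(2+\kappa)}$ with $c'$ small.

**Single-step algorithms.** Take $\eta=\eta_1$, $G\simeq\epsilon^{-\mathsf H}$ and $L=2$. Now $n_Q\lesssim nv^{d_Y}/G\simeq n\epsilon^{\kappa_1}$, so (8) holds for $\epsilon=c'n^{-1/(2+\kappa_1)}$. ∎

### C.3. Proof of Theorem 4(ii)

Here $\kappa=d_X\eta_0$. Take $h=\epsilon^{\eta_0}\le R$ and $G\simeq h^{-d_X}$, and fix a unit vector $\mathbf e\in\mathbb R^{d_Y}$. For $\omega\in\{-1,1\}^G$, put $\vartheta(x)=c\sum_Q\omega_Q\psi_Q(x)$ and

$$r_\omega(x,y)=-c_0\Big\|y-y_0-R\vartheta(x)\chi_0\Big(\frac{y-y_0}R\Big)\mathbf e\Big\|^\alpha.$$

For small $c$, the vector inside the norm is uniformly bi-Lipschitz in $y$. It vanishes at $y^*(x)=y_0+R\vartheta(x)\mathbf e$. Thus $r^*\equiv0$ and $\operatorname{gap}(x,y)\simeq\|y-y^*(x)\|^\alpha$. This gives (B2), (A1), (A3) and (A4).

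Over a prompt cube of side $t^{\eta_0}$, the maximizer moves by $\lesssim R(1\wedge(t/\epsilon)^{\eta_0})\le t^a$. All $t$-optimal responses above that cube therefore lie in one ball of radius $Ct^a$, which gives (B3).

For (B1), let $F=r_\omega/c_0+\|y-y_0\|^\alpha$. It vanishes outside $\Omega_X\times B(y_0,R)$. In the variables $(x/h,(y-y_0)/R)$, the function $F/\epsilon$ has bounded Hölder norm of some order $s_1\in(s,\nu)$, because $\alpha>s$ or $\alpha$ is even. Therefore

$$w(F,\delta)\lesssim\epsilon R^{d_Y/p}\big(1\wedge(\delta/h)\big)^{s_1},\qquad \|F\|_B\lesssim\epsilon R^{d_Y/p}h^{-s}=1.$$

The function $\|y-y_0\|^\alpha$ also has finite norm, so (B1) holds for small $c_0$.

Removing the term for $Q$ from $\vartheta$ changes the reward by $O(\epsilon)$, and only above $Q$. On the core of $Q$, any response with $\omega_Q\langle y-y_0,\mathbf e\rangle\le0$ has gap $\gtrsim\epsilon$. The argument for (8) applies with $L=2$, the two open half-spaces in place of slots, and $n_Q\lesssim n/G$ counting all queries above $Q$. Taking $\epsilon=c'n^{-1/(2+\kappa)}$ completes the proof. ∎

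## D. Comparison of the Exponents

**Proof of Proposition 5(i).** Put $\xi=d/s$. Then $1/z=1+\xi/(2\wedge p)$, and (3) reads

$$\xi<p,\qquad \frac1z\le\beta\le\gamma\le\frac\xi{1-\xi/p}.$$

In particular, $1-\xi/p\le\xi z$. We also have $\xi/p\le1/z-1$ and $\xi\le2(1/z-1)$. Together these give $2-1/z\le2(1-z)$, that is, $z^2\le1/2$. They also give

$$\frac\varsigma{2s+d}\le\frac{1-\xi/p}{2+\xi}\le\frac{\xi z}{2+\xi}\le z(1-z).$$

Consequently,

$$\frac{(2+\gamma)u+2u'}\beta\le4z^2(1-z)+\frac{2z^2}{2z+1}=1-\frac{(1-2z^2)(1+2z-4z^2)}{2z+1}\le1.$$

Hence $(2+\gamma)(1-u)\ge2(1+u')+\gamma-\beta$. Next, since $p\ge1$ and $\xi<p$,

$$u'\le\frac{z\gamma}{2+\gamma}\le\frac{z\xi}{2+\xi-2\xi/p}\le\frac\xi{(1+\xi/p)(2-\xi/p)}\le\frac\xi2.$$

Combining these two bounds,

$$\frac1{E_{\rm NS}}=\frac{(1+\xi/2)(2+\gamma)(1-u)}{1+u'}\ge2+\xi+\gamma-\beta.$$

On the other hand, $\mathsf K\le\mathsf M$ gives $\kappa\le\mathsf H(\eta_1)+\mathsf M(\eta_1)$. Since $s>d/p$, we have $\mathsf H(\eta_1)\le d_X/s_0<d/s$. If $a=\beta/d$, then $\mathsf M(\eta_1)\le d_Y(b-a)\le\gamma-\beta$. If $a=1/s_0$, then $\mathsf M(\eta_1)=0$. Thus $\kappa<\xi+\gamma-\beta$. ∎

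**Proof of Proposition 5(ii).** We have $\kappa\le\mathsf H(\eta_1)+\mathsf M(\eta_1)=\kappa_1-ad_Y$. It remains to treat $a=0$ and $p<\infty$. For $\eta<\eta_1$, the expression maximized in (5) is at most $\mathsf H(\eta)+\mathsf M(\eta)<\kappa_1$. At $\eta_1$ we have $\mathsf K=0$, so it equals $\mathsf H\vee\mathsf M<\kappa_1$. The maximum is attained, so $\kappa<\kappa_1$. ∎

**The closed forms in Section 4.** In the first two rows $\eta_0=\eta_1$, and the formulas follow by substitution.

For the last row, take $a=0$ and $b>1\vee s_0^{-1}$. Under (B1), each $r^\circ(x,\cdot)$ lies in the unit ball of $B^s_{p,q}(\Omega_Y)$. This space embeds in the Hölder space of order $1/b<1\wedge s_0$. Thus (B2) and (B3) hold automatically for large $C_1,C_2$, and $\mathcal F$ is the whole ball. The expression maximized in (5) equals $d\eta$ up to $\eta=1/(s-(d_Y-d_X)_+/p)$. It is then linear up to $\eta_1=1/s_0$, where for $p<\infty$ it equals $(d_X\vee d_Y)/s_0$. Its maximum is attained at one of these two points.
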